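# Depth Can Replace Width: Trainability of Critical Residual Networks at Constant Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network with LayerNorm is critical for every choice of initialization variances: its averaged partial Jacobian norm grows as a power $l^\zeta$ of the depth. This has been proposed as a guarantee of trainability. We prove that the exponent $\zeta$ decides trainability by noisy SGD, and that no large width is needed. If $\zeta>1$, a standard Gaussian-initialized network fits arbitrary labels on any $n$ separated inputs, at a width that depends neither on $n$ nor on the depth. For activations such as softsign, the depth and the number of steps are polynomial in $n$. For GELU and erf, polynomial bounds hold at logarithmic width, up to a small fraction of the samples. If $\zeta<1$, the same algorithm at any depth-independent temperature leaves a very deep network almost constant on the data, however long it runs. The proof does not linearize the network. It shows that the $n$ outputs decouple, and that each reaches its own Gibbs distribution.

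## 1 Introduction

Most of what is known about training deep networks starts from the limit of large width. There, a network is ordered, chaotic or critical according to how its Jacobians scale with depth, and experiments tie criticality to trainability [2, 3]. Doshi, He and Gromov [1] showed that LayerNorm with unit residual connections is critical at every initialization. They concluded, from infinite-width calculations and experiments, that SGD can train such networks from any initialization. We ask whether this is true of the training dynamics, for a network much deeper than it is wide.

We use the two-matrix block found in Transformers and MLP-Mixers. With $\hat h=h/|h|$,

$$
h^1=x,\qquad h^{l+1}=h^l+\frac{\sigma_v}{\sqrt M}V^{l+1}\phi\big(\sigma_wU^{l+1}\hat h^l\big)+\sigma_bb^{l+1},\qquad f(x)=\sqrt N\,R\,\hat h^L. \tag{1}
$$

Here $h^l\in\mathbb R^N$, the hidden width is $M\ge N$, and $\sigma_v,\sigma_w>0$, $\sigma_b\ge0$. The trained parameters $\theta=(U^l,V^l,b^l)_{2\le l\le L}$ start from the standard Gaussian law $\gamma$. The readout $R\in\mathbb R^{d\times N}$ has Haar-random orthonormal rows and is not trained. Nothing is rescaled with depth, and the output is not centered.

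We assume that $\phi$ is $C^1$, is $C^2$ off a finite set, and has bounded $\phi'$ and $\phi''$. We also assume $\mathbb E|\phi(u)|^{-\alpha}<\infty$ for some $\alpha>0$, where $u\sim\mathcal N(0,\sigma_w^2)$. This covers GELU, erf, tanh, ELU and softsign.

### 1.1 Results

**Definition 1.1 (Critical exponent).** Let

$$
A=\sigma_v^2\sigma_w^2\,\mathbb E\phi'(u)^2,\qquad B=\sigma_v^2\,\mathbb E\phi(u)^2+\sigma_b^2,\qquad \zeta=A/B .
$$

At infinite width, the recurrence of [1] gives the averaged partial Jacobian norm $\mathcal J^{l_0,l}\asymp(l/l_0)^\zeta$. Our sign convention for $\zeta$ is opposite to theirs.

**Definition 1.2 (Noisy SGD).** Let $\mathcal L(\theta)=\sum_{i\le n}\ell_i(f(x_i))$. Given a horizon $T$ and a number of steps $K$, put $\eta=T/K$ and

$$
\theta_{k+1}=(1-\eta)\theta_k-\frac{k}{K}\,\eta\,\widehat\nabla\mathcal L(\theta_k)+\sqrt{2\eta}\,\xi_k,\qquad \xi_k\sim\gamma. \tag{2}
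$$

Here $\widehat\nabla\mathcal L$ is the usual unbiased estimate from a fresh uniform minibatch of any size.

This is SGD with weight decay, linear warm-up and Gaussian noise [22].

**Definition 1.3 (Separation).** Inputs are $\Delta$-separated if $|x_i|^2=N$ and $1-(\hat x_i\cdot\hat x_j)^2\ge\Delta$ for $i\ne j$. Let $\lambda_n(\Delta)$ be the largest $\lambda\le1$ such that

$$
\big[\mathbb E_{v\sim\mathcal N(0,I)}\,\phi(\sigma_wv\cdot\hat x_i)\,\phi(\sigma_wv\cdot\hat x_j)\big]_{ij}\succeq\lambda I
$$

for all $\Delta$-separated $x_1,\dots,x_n$.

**Theorem 1.4 (Main result).** Fix $\phi,\sigma_v,\sigma_w,\sigma_b,d$ and $\varepsilon\in(0,1)$. There are positive constants $N_0,C,c,\tau$, depending only on these, with the following property. Let $M\ge N\ge N_0$, let the inputs be $\Delta$-separated, and let the labels $|y_i|\le1$ be arbitrary. Run (2) with $\ell_i(f)=\beta|f-y_i|^2$, where $\beta\ge1$.

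**(a)** Let $\zeta>1$ and $\lambda=\lambda_n(c\,n^{-C/N})$. Suppose that

$$
L\ge\Big(\frac{nMe^{\beta N}}{\Delta\lambda}\Big)^{C},\qquad T=L^{-\tau},\qquad K\ge L^C .
$$

Then, with probability at least $1-\varepsilon$, the trained network has $|f(x_i)-y_i|\le\varepsilon$ for all but at most $Cne^{-\beta\varepsilon^2/2}$ samples.

**(b)** Let $\zeta<1$. Fix $N,M,\beta$ and the data. Let $L\to\infty$ with any horizon $T=T_L$ and any $K\ge(L(1+T))^C$. Then the trained network has $\max_{i,j}|f(x_i)-f(x_j)|\to0$ in probability.

**Corollary 1.5.** Let $\sigma_b=0$, let $\sigma_v,\sigma_w$ be arbitrary, and let $M=N$. Then $\zeta>1$ for GELU and for every odd nonlinear $\phi$. Each of the following holds with probability at least $1-\varepsilon$.

1. For all these activations, width $N_0$ fits all $n$ labels to within $\varepsilon$ at every sufficiently large depth.
2. For softsign, $\phi(t)=t/(1+|t|)$, the depth and number of steps in item 1 can be taken polynomial in $n/\Delta$.
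3. For GELU and erf, width $\max(N_0,\lceil\log n\rceil)$ fits all but $\varepsilon n$ labels, with depth and number of steps polynomial in $n/\Delta$.

For one-hot labels and $\varepsilon<1/2$, items 1 and 2 give perfect training accuracy.

**Remark 1.6.** Subtracting the mean in the normalization gives (1) on the hyperplane $\mathbf 1^\perp$, so the results cover LayerNorm as well as RMSNorm. Inputs of any dimension can be sent to $\mathbb R^N$ by a Gaussian matrix and normalized. With probability $1-\varepsilon$ this lowers $\Delta$ by at most a factor polynomial in $n$.

The proof of (a) splits the network in two. The early layers can move each hidden state independently, by a small amount. The late layers amplify small moves so strongly that each output explores its whole range. This takes so little training time that the interaction between samples has no effect, and the $n$-sample problem factorizes.

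### 1.2 Related Work

The link between signal propagation and trainability was proposed in [2, 3] and developed for residual networks in [4, 1]. Alekseev [5] extends partial Jacobians to Transformers, and Xiao et al. [6] study the conditioning of the infinite-width tangent kernel. None of these proves that a finite network trains.

Convergence proofs for arbitrary labels and Gaussian weights require width polynomial in $n$ [7, 8]. Bombari et al. [9] reach width about $\sqrt n$, for random data and a tailored initialization. Polylogarithmic width is known under a margin assumption on the labels [10]. For Langevin dynamics, Tsipory et al. [15] keep the tangent kernel well conditioned under conditions on width and temperature. The generic bounds of [16] are exponential in the dimension. Wang [14] proves convergence to near-stationary points, assuming a layer with more than $n$ parameters.

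The closest results for narrow networks are the following.

- Lee et al. [11] obtain a kernel limit at infinite depth. Their hand-built initialization makes the network imitate a wide two-layer one.
- Gassiat and Suciu [12] ask whether gradient methods find interpolating solutions of narrow ResNets from random weights. They prove convergence for step-2 nilpotent control systems.
- Chizat [13] identifies infinite-depth limits of finitely many training steps.

To our knowledge, Theorem 1.4 is the first polynomial-time guarantee for fitting arbitrary labels with a nonlinear network of constant width from standard initialization.

Several tools are borrowed. Comparing annealed Langevin dynamics with a prescribed curve of measures follows Guo, Tao and Chen [17]. Pairing a gradient bound with a Lyapunov function follows Hairer and Mattingly [19]. The picture of a chaotic random flow with a random equilibrium measure is due to Le Jan [23]. The projection argument in Appendix D is that of Diaconis and Freedman [20]. Kernel bounds like those in Appendix F appear in [21], and the change of measure in part (b) is in the spirit of [15].

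## 2 Recurrence Relations

All statements below are at finite width, with $N\ge N_0$. Constants $c,C$ depend only on the quantities fixed in Theorem 1.4 and may change between lines. Dividing $h^l$ by $\sqrt B$ leaves $f$ unchanged, so we assume $B=1$. We write $q^l=|h^l|^2/N$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for both signs of $p$. The proofs for this section are in Appendix A.

The first lemma is a finite-width form of everywhere-criticality. It holds for every $\zeta$.

**Lemma 2.1.** Fix $p\ge2$ and let $N\ge N_0(p)$. Start the network at layer $l$ from $h^l\neq0$. Let $\dot h^j,\ddot h^j$ be the first two derivatives of $h^j$ along the line $h^l+t\dot h^l$. Put $\Pi^j=\prod_{i=l}^{j-1}(1+1/q^i)$ and $\Theta=1+(j-l)/q^l$. Then

$$
\|q^j\|_{-p}\ge q^l+c(j-l),\qquad \|\Pi^j\|_p\le C\Theta^C,\qquad \|\dot h^j/(\Pi^j)^{C_p}\|_p\le|\dot h^l|,
$$

$$
\|\dot h^j\|_p\le C_p\Theta^{C_p}|\dot h^l|,\qquad \|\ddot h^j\|_p\le C_p\Theta^{C_p}|\dot h^l|^2/|h^l| .
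$$

Let $J^{l,j}=\partial h^j/\partial h^l$ be the partial Jacobian. Let $\mathcal R(\theta)$ be the largest of $|\theta|$, $1/|h^l(x_i)|$ and $\|J^{l,j}(x_i)\|$, over all $i$ and $l\le j$. Lemma 2.1 gives $\|\mathcal R\|_p\le(nML)^{C_p}$ under $\gamma$.

**Lemma 2.2.** There is an absolute constant $a\ge3$ with the following property. Suppose $P\ge\max(\mathcal R(\theta),n,M,L)$. On the ball of radius $P^{-a}$ around $\theta$, we have $\mathcal R\le2P$, and the derivative of $\theta\mapsto(h^L(x_i))_i$ is bounded by $P^a$ and is $P^a$-Lipschitz. If also $\|\ell_i\|_{C^2}\le P$, the same bounds hold for the gradients of $\mathcal L$ and of each of its terms.

Norms of functions of the output are taken on the ball $|f|\le\sqrt N$.

Now take two non-parallel inputs. Let $H^l=(h^l,h'^l)\in\mathbb R^{N\times2}$ and $G^l=H^{l\top}H^l/N$, with diagonal $q,q'$ and correlation $\rho$. At every width,

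$$
\mathbb E[G^{l+1}\mid H^l]=G^l+\mathcal K(G^l),\qquad \mathcal K(G)=\begin{pmatrix}1&\kappa(\rho)\\ \kappa(\rho)&1\end{pmatrix}. \tag{3}
$$

By the Hermite expansion, $\kappa(\rho)=\sum_jk_j\rho^j$ with $k_j\ge0$, $\kappa(1)=1$ and $\kappa'(1)=\zeta$. Put

$$
g^l=G^l/l,\qquad W(g)=\frac{(2+\operatorname{tr}g)^4}{\det g},\qquad W_l=W(g^l),\qquad \nu_l=\frac1l+\frac1{q^l}+\frac1{q'^l}.
$$

The eigenvalues of $g$ lie in $[1/W,W]$, and $1-\rho^2\ge1/W$. The next lemma therefore keeps two inputs apart at every depth.

**Lemma 2.3.** Let $\zeta>1$ and $1\le p\le cN$. There is a constant $l_0$ such that, conditionally on $H^l$,

$$
(1+c\nu_l)\,\|W_{l+1}\|_p\le W_l+C/l\qquad(l\ge l_0), \tag{4}
$$

$$
\|W_j\|_p\le C(l/j)^cW_l+C\qquad(j\ge l\ge1). \tag{5}
$$

**Lemma 2.4.** Let $\zeta>1$, and let $\Phi_t$ be the flow of $g'=\mathcal K(g)-g$ on positive definite matrices.

1. There is a fixed point $g_\star$ with correlation $\rho_\star\in[0,1)$. As $t\to\infty$, $\Phi_t\to g_\star$ and $D\Phi_t\to0$, uniformly on compact sets.
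2. Fix $\Lambda$ and let $\min(N,l)\to\infty$. Then $g^j-\Phi_{\log(j/l)}(g^l)$ and $\dot g^j-D\Phi_{\log(j/l)}(g^l)\dot g^l$ tend to zero in probability. This is uniform over $l\le j\le\Lambda l$, over $g^l$ in a compact set, and over $|\dot H^l|^2\le Nl$.

## 3 Early Layers

In Sections 3–5 we assume $\zeta>1$. Fix $Q\ge nM/(\Delta\lambda)$ and $\delta=\varepsilon/20$. Split $\theta=(\vartheta,\omega)$, where $\vartheta\in\mathbb R^{D_0}$ holds the layers up to $m$. Put $z_i(\vartheta)=h^m(x_i)$. Let

$$
\varphi(t)=r^{-1}\cos^2(\pi t/2r)\,\mathbf 1_{|t|\le r}.
$$

This probability density has Fisher information $\pi^2/r^2$.

The next result says that the $z_i$ are independent on a small scale. It is proved in Appendix B.

**Proposition 3.1.** There are $m\in[Q,Q^C]$ and $r\in[Q^{-C},1/(10\sqrt N)]$, and a random $C^1$ diffeomorphism $\Psi$ from an open subset of $\mathbb R^{D_0}$ onto a neighborhood of $[-r,r]^{D_0}$, such that:

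1. The first $nN$ coordinates of $\Psi(\vartheta)$ are $z_i(\vartheta)-z_i^0$, where $1\le|z_i^0|\le Q^C$.
2. The following are at most $Q^C$ on the domain: $\|D\Psi\|$, $\|(D\Psi)^{-1}\|$, the Lipschitz constant of $\log|\det D\Psi|$, and $\mathcal R$ for the first $m$ layers.
3. If $\xi\sim\varphi^{\otimes D_0}$ is independent of $\Psi$, the law of $\Psi^{-1}(\xi)$ is within $3\delta$ of $\gamma$ in total variation.

Write $\varphi_i(z)=\varphi^{\otimes N}(z-z_i^0)$.

## 4 Late Layers

Let $F^l$ be the random map $h^l\mapsto f$. For a test function $w$ with $\|w\|_{C^2}\le1$, define

$$
\Gamma_l(H)=\mathbb E\big[w(F^l(h))\,w(F^l(h'))\big],\qquad H=(h,h').
$$

The expectation includes $R$, so $\Gamma_l$ depends only on the Gram matrix of $H$. Although the Jacobians grow with depth, the derivatives of this average decay.

**Theorem 4.1 (Loss of memory).** After enlarging $l_0$, we have for $l_0\le l\le L$ and $k=1,2$,

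$$
\|\nabla^k\Gamma_l(H)\|\le CN\,W_l^C\,(l/L)^c\,(Nl)^{-k/2}.
$$

Fix $\Psi$ and let $F=F^m$. Let $\mu_i$ be the image of $\varphi_i$ under $F$. It is a random measure that depends on $(\omega,R)$.

**Proposition 4.2.** There is a constant $\tau>0$ such that, whenever $\|w\|_{C^2}\le1$:

1. $\mathbb E|\nabla_\omega\mu_i(w)|^2\le Q^C$.
2. There is a vector field $Y_i[w]$, linear in $w$, with
$$
\operatorname{div}_z(\varphi_iY_i[w])=-\varphi_i\,\big(w\circ F-\mu_i(w)\big),\qquad \mathbb E\!\int\!\varphi_i|Y_i[w]|^2\le Q^CL^{-2\tau}.
$$
3. $\mathbb E(\mu_i(w)-\mu_1(w))^2\le Q^CL^{-2\tau}$.

Item 1 bounds the average force of a sample on the late weights, uniformly in $L$. Item 2 says that a very small displacement of $z_i$ suffices to reweight its output. We also need every label to be within reach.

**Proposition 4.3.** Let $L\ge Q^C$. With probability at least $1-\delta$, we have $\mu_i\{|f-y|\le\varepsilon/2\}\ge c$ for all $i$ and all $|y|\le1$.

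Theorem 4.1 is proved in Appendix C, and the two propositions in Appendix D.

## 5 Training

Let $v_t(\theta)=-\theta-(t/T)\nabla\mathcal L(\theta)$. The algorithm follows any curve of densities that nearly solves its Fokker–Planck equation. The next lemma holds for every $\zeta$ and is proved in Appendix E.

**Lemma 5.1.** Let $L\ge\max(n,M,\|\ell_i\|_{C^2})$. Let $(\pi_t)_{t\le T}$ be a weakly continuous curve of probability densities with

$$
\partial_t\pi_t=\nabla\!\cdot\!\nabla\pi_t-\operatorname{div}\big(\pi_t(v_t+e_t)\big),\qquad \mathcal E:=\int_0^T\mathbb E_{\pi_t}|e_t|^2\,dt. \tag{6}
$$

The curve may depend on $R$, and expectations include $R$. Suppose $\|\mathcal R\|_{100a}\le L^{C_1}$ under every $\pi_t$, with $C_1\ge1$, and suppose $K\ge(L(1+T))^{40aC_1}$. Then (2), started from $\pi_0$, ends within $\sqrt{\mathcal E}+C/L$ of $\pi_T$ in total variation.

We can now determine the joint law of the trained outputs, for general losses.

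**Theorem 5.2 (Factorization).** Suppose $0\le\ell_i\le\log Q$ and $\|\ell_i\|_{C^2}\le Q$. Let $L\ge Q^C$, $T=L^{-\tau}$ and $K\ge L^C$. Then the law of $(f(x_i))_{i\le n}$ after training is within $5\delta$, in total variation, of the following law. Draw $\Psi$, $\omega\sim\gamma$ and $R$ independently. Then draw the $f_i$ independently, with laws proportional to $e^{-\ell_i}\mu_i$.

*Proof.* By Proposition 3.1, at a cost of $3\delta$ we may condition on $\Psi$ and start from $\vartheta=\Psi^{-1}(\xi)$. For $s\in[0,1]$ put $w_i=e^{-s\ell_i}$ and $Z_i=\mu_i(w_i)$. Both lie in $[1/Q,1]$. Define

$$
p_s(\vartheta,\omega)=\gamma(\omega)\,\varphi^{\otimes D_0}(\Psi(\vartheta))\,|\det D\Psi(\vartheta)|\prod_{i}\frac{w_i(F(z_i(\vartheta)))}{Z_i}.
$$

Then $p_0$ is the starting law. Under $p_s$ the late weights have law exactly $\gamma$. Given them, the $z_i$ are independent, with densities at most $Q\varphi_i$. The remaining coordinates of $\Psi$ keep their law.

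*Score.* We have $\nabla\log p_s=v_{sT}+e'_s$, where

$$
e'_s=\Big(\vartheta+\nabla\log|\det D\Psi|+D\Psi^\top\nabla\log\varphi^{\otimes D_0},\ \ -\sum_i\nabla_\omega Z_i/Z_i\Big).
$$

Propositions 3.1(2) and 4.2(1) give $\mathbb E_{p_s}|e'_s|^2\le Q^C$.

*Velocity.* Put

$$
X_i=\frac{Y_i[\partial_sw_i]-(\partial_sZ_i/Z_i)\,Y_i[w_i]}{w_i\circ F}.
$$

By Proposition 4.2(2), the density $\psi_i=\varphi_i\,(w_i\circ F)/Z_i$ satisfies $\partial_s\psi_i+\operatorname{div}(\psi_iX_i)=0$. Let $X$ have $\vartheta$-component $(D\Psi)^{-1}(X_1,\dots,X_n,0)$ and zero $\omega$-component. Then

$$
\partial_sp_s+\operatorname{div}(p_sX)=0,\qquad \mathbb E_{p_s}|X|^2\le Q^CL^{-2\tau}.
$$

Hence $\pi_t=p_{t/T}$ solves (6) with $e_t=e'_{t/T}+X/T$, and

$$
\mathcal E\le Q^C\big(T+L^{-2\tau}/T\big)=2Q^CL^{-\tau}\le\delta^2 .
$$

It remains to bound $\mathcal R$. Each pair $(z_i,\omega)$ has law at most $Q\,\varphi_i\otimes\gamma$. Lemma 2.1 controls the late layers, and Proposition 3.1(2) controls the early ones. A Jacobian that crosses layer $m$ is a product of one of each kind. So $\|\mathcal R\|_{100a}\le L^{C_1}$, and Lemma 5.1 applies. ∎

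*Proof of Theorem 1.4(a).* Take $Q=nMe^{4\beta N}/(\Delta\lambda)$. On the event of Proposition 4.3, the law in Theorem 5.2 satisfies

$$
\mathbb P(|f_i-y_i|>\varepsilon)\le\frac{e^{-\beta\varepsilon^2}}{c\,e^{-\beta\varepsilon^2/4}}.
$$

By Markov's inequality, at most $Cne^{-\beta\varepsilon^2/2}$ samples fail, except with probability $\delta$. The total failure probability is at most $7\delta<\varepsilon$. ∎

**Remark 5.3.** Held-out inputs can be included as samples with zero loss. By Theorem 5.2, the law of their outputs is then nearly independent of the training labels. In this regime the network memorizes and does not generalize.

## 6 The Ordered Side

*Proof of Theorem 1.4(b).* We first show that two inputs merge at initialization. Let $d_l=|h^l-h'^l|^2/N$. We have $1-\kappa(\rho)\le\zeta(1-\rho)$ and $2(1-\rho)\le d_l/\sqrt{q^lq'^l}$. So (3) gives

$$
\mathbb E[d_{l+1}\mid H^l]\le d_l\big(1+\zeta/\sqrt{q^lq'^l}\big).
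$$

Put $\Pi_z=\prod_{l<L}\sqrt{(1+z/q^l)(1+z/q'^l)}$. Then $\mathbb E[d_L/\Pi_\zeta]\le C$.

Fix $z\in(\zeta,1)$. For $N$ large, (10) below gives $\mathbb E[1/q^{l+1}\mid h^l]\le1/(q^l+z)$. With Cauchy–Schwarz this yields $\mathbb E[\Pi_z/\sqrt{q^Lq'^L}]\le C$. Therefore

$$
|\hat h^L-\hat h'^L|^2\le O_{\mathbb P}(1)\,\frac{\Pi_\zeta}{\Pi_z}\le O_{\mathbb P}(1)\exp\Big(-\frac{z-\zeta}{2}\sum_{l<L}\frac1{1+q^l}\Big).
$$

The sum is at least $(\sum_{l<L}1/l)^2\big/\sum_{l<L}(1+q^l)/l^2$, and the denominator has mean $O(\log L)$. So the sum diverges in probability. Thus $\max_{i,j}|f(x_i)-f(x_j)|\to0$ in probability under $\gamma$.

We now transfer this to the trained network. We have $0\le\mathcal L\le\mathcal L_{\max}:=4\beta Nn$, and $\mathcal L\in H^1(\gamma)$. Put

$$
\gamma_k=e^{(k/K)(\mathcal L_{\max}-\mathcal L)}\gamma.
$$

Start from $\pi_0=\gamma$. On $[k\eta,(k+1)\eta]$, evolve $d\pi_t/d\gamma_k$ by the symmetric Markov semigroup of the Dirichlet form $\int|\nabla u|^2d\gamma_k$ on $H^1(\gamma)$.

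This evolution preserves mass and the bound $\pi_t\le\gamma_k$. Since $\gamma_k\le\gamma_{k+1}$, we get $\pi_t\le e^{\mathcal L_{\max}}\gamma$ for all $t$. The curve solves (6) with $e_t=(t/T-k/K)\nabla\mathcal L$, so $\mathcal E\le TL^C/K^2\to0$. The domination also gives the moment bound on $\mathcal R$ for large $L$.

By Lemma 5.1, the trained law is within $o(1)$ of $\pi_T$. Since $\mathcal L_{\max}$ does not depend on $L$, events of vanishing $\gamma$-probability still have vanishing probability. ∎

## 7 Conclusions

The partial Jacobian exponent of [1] is computed from two Gaussian integrals, and it governs the training of networks far from the wide limit. The everywhere-critical plane is divided by the line $A=B$. On the side $A>B$, depth supplies all the overparameterization that noisy SGD needs. This side contains every zero-bias initialization of a GELU, tanh, erf or softsign network. On the side $A<B$, no fixed temperature trains all depths.

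## 8 Limitations and Future Works

The injected noise is essential to our proof, although its total variance per weight is only $2L^{-\tau}$. Noise-free SGD remains open. The polynomial exponents are not optimized and give no practical prescription, and $N_0$ depends on $\varepsilon$.

Part (b) does not exclude large steps, or $\beta$ growing with $L$. We do not treat $\zeta=1$, ReLU, attention, or the one-matrix block of [1], which lacks the rotation invariance used here.

## A Technical Details for the Recurrence Relations

**Differentiability.** The network is singular only where some $h^l=0$. At the first such layer the map $(V^l,b^l)\mapsto h^l$ is onto. So the singular set is covered by finitely many submanifolds of codimension $N$, and almost every axis-parallel line misses it. Off this set the network has a locally Lipschitz derivative.

Pointwise derivatives are therefore weak derivatives whenever they are locally integrable, which Lemma 2.1 ensures. For a fixed input, almost surely no preactivation is an exceptional point of $\phi$. Uniform integrability then shows that $\Gamma_l$ is $C^2$ and may be differentiated under the expectation.

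### A.1 One layer

Condition on $H=H^l$, with $s\in\{1,2\}$ linearly independent columns. Write $G=G^l$ and $G^+=G^{l+1}$. Given $U$, the increment $\Xi=H^{l+1}-H$ has independent $\mathcal N(0,\Sigma)$ rows, where

$$
\Sigma_{ij}=\frac{\sigma_v^2}{M}\,\phi(\sigma_wU\hat h_i)\cdot\phi(\sigma_wU\hat h_j)+\sigma_b^2.
$$

Let $X=\operatorname{tr}(G^{-1}\Sigma)$. For $1\le p\le cN$ and $t\ge\operatorname{tr}G$, we claim that

$$
\|\det G^+\|_{-p}\ge\det G\,\Big[1+\Big(1-\frac{2p+3}N\Big)\|X\|_{-p}\Big], \tag{7}
$$

$$
\|\Sigma_{11}\|_{-p}\ge c, \tag{8}
$$

$$
\|t+\operatorname{tr}G^+-\operatorname{tr}G\|_p\le t+s+C\sqrt{p/N}. \tag{9}
$$

*Proof of (7).* Use the matrix gamma integral

$$
(\det G)^{-p}=c_{p,s}\int_{S\succ0}e^{-\operatorname{tr}SG}(\det S)^{p-(s+1)/2}\,dS.
$$

Put $S'=(S^{-1}+2\Sigma/N)^{-1}$ and $\varsigma=\det S'/\det S=\det(I-2S'\Sigma/N)$. Gaussian integration gives $\mathbb E[e^{-\operatorname{tr}SG^+}\mid U]=\varsigma^{N/2}e^{-\operatorname{tr}S'G}$. Also $dS=\varsigma^{-s-1}dS'$.

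In the variable $S'$, the integrand is thus the original one times $\varsigma^{N/2-p-(s+1)/2}$. Since $\varsigma\le e^{-2\operatorname{tr}S'\Sigma/N}$,

$$
\mathbb E[(\det G^+)^{-p}\mid U]\le\det\big(G+(1-\tfrac{2p+3}N)\Sigma\big)^{-p}.
$$

Now use $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$, and the superadditivity of $\|\cdot\|_{-p}$ on positive variables.

*Proof of (8).* The AM–GM and Jensen inequalities give

$$
\mathbb E\Sigma_{11}^{-p}\le\sigma_v^{-2p}\big(\mathbb E|\phi(u)|^{-2p/M}\big)^M\le\sigma_v^{-2p}\big(\mathbb E|\phi(u)|^{-\alpha}\big)^{2p/\alpha}.
$$

*Proof of (9).* We may assume $p\ge2$. The change in trace is $2\langle H,\Xi\rangle/N+|\Xi|^2/N$. Given $U$, the first term is Gaussian with variance at most $4t\operatorname{tr}\Sigma/N$. By hypercontractivity, its sum with $t$ has conditional norm at most $t+2p\operatorname{tr}\Sigma/N$. The second term is a sum of $s$ variables $\Sigma_{ii}\chi_N^2/N$. By Gaussian concentration, each of the two independent factors has norm at most $1+C\sqrt{p/N}$. ∎

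The law of large numbers and (8) give $\|\Sigma_{11}\|_{-1}\to1$ as $M\to\infty$. So the case $s=1$ yields, conditionally on $h^l$,

$$
\|q^{l+1}\|_{-p}\ge q^l+c,\qquad \|q^{l+1}\|_{-1}\ge q^l+1-o_N(1),\qquad \|q^{l+1}\|_p\le q^l+C. \tag{10}
$$

### A.2 Proof of Lemma 2.1

Iterating (10) gives the first bound, and also $\|q^j\|_p\le C\Theta q^l$.

Take $c\le1$, so that $(1+1/q)^c\le1+c/q$. By (10), $((\Pi^j)^c/q^j)^{p'}$ is a supermartingale for $1\le p'\le cN$. Hölder's inequality gives $\|(\Pi^j)^c\|_{p'/2}\le\|q^j\|_{p'}/q^l\le C\Theta$. This is the second bound.

The increments of $\dot h^j$ and $\ddot h^j$ are linear in $V^{j+1}$, hence conditionally symmetric. Their conditional $L^p$ norms are at most

$$
C_p|\dot h^j|/\sqrt{q^j}\qquad\text{and}\qquad C_p\big(|\ddot h^j|+|\dot h^j|^2/|h^j|\big)/\sqrt{q^j}.
$$

For a symmetric random vector $Y$, the 2-smoothness of $L^p$ gives $\|x+Y\|_p^2\le|x|^2+C_p\|Y\|_p^2$. So $|\dot h^j/(\Pi^j)^{C_p}|^p$ is a supermartingale. This gives the third bound, and the fourth follows by Hölder's inequality.

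The same argument applied to $\ddot h$ gives

$$
\|\ddot h^j/(\Pi^j)^{C_p}\|_p^2\le\frac{C_p}N\sum_{i=l}^{j-1}\big\||\dot h^i|^4/(q^i)^2\big\|_{p/2}\le C_p\Theta^{C_p}\frac{|\dot h^l|^4}{Nq^l}.
$$

One more use of Hölder's inequality gives the last bound. ∎

### A.3 Proof of Lemma 2.2

Move from $\theta$ along a segment at unit speed. While $\mathcal R\le2P$, the first two derivatives of each layer are bounded by a fixed power of $P$. Constants are absorbed because $P\ge N_0$. We have

$$
\frac{dh^j}{dt}=\sum_{i\le j}J^{i,j}\frac{\partial h^i}{\partial\theta^i}\frac{d\theta^i}{dt},\qquad \frac{dJ^{l,j}}{dt}=\sum_{l\le i<j}J^{i+1,j}\,\frac{dJ^{i,i+1}}{dt}\,J^{l,i}.
$$

Each sum has at most $L$ terms, so both are bounded by a fixed power of $P$. Hence $\mathcal R\le2P$ persists over distance $P^{-a}$ if $a$ is large enough. The remaining claims follow from these formulas and the chain rule. ∎

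### A.4 Proof of Lemma 2.3

**The mean of $X$.** From (3) and $2/\sqrt{qq'}\le1/q+1/q'$,

$$
\mathbb EX=\frac{1/q+1/q'-2\rho\kappa(\rho)/\sqrt{qq'}}{1-\rho^2}\ \ge\ x:=\varkappa(\rho)\Big(\frac1q+\frac1{q'}\Big),\qquad \varkappa(\rho)=\frac{1-|\rho|\kappa(|\rho|)}{1-\rho^2}.
$$

The function $\varkappa$ is at least $1/2$. It extends continuously to $[-1,1]$, with $\varkappa(\pm1)=(1+\zeta)/2>1$.

**Concentration of $X$.** Let $u,u'$ be the preactivations of one neuron. We claim that every linear combination $Y$ of $\phi(u)$ and $\phi(u')$ has $\|Y\|_4\le C\|Y\|_2$, uniformly in $\rho$.

Write $Y$ as a combination of the four variables $\psi(u)\pm\psi(u')$, where $\psi$ is the even or odd part of $\phi$. They are orthogonal, by the symmetries that swap or negate $(u,u')$. For each of them we may assume $\rho\ge0$, by replacing $u'$ with $-u'$. The claim then follows from

$$
\|\psi(u)+\psi(u')\|_2^2\ge2\mathbb E\psi^2,\quad \|\psi(u)-\psi(u')\|_2^2\ge2(1-\rho)\operatorname{Var}\psi,\quad \|\psi(u)-\psi(u')\|_4^2\le C(1-\rho).
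$$

If $\psi$ is constant, the difference simply vanishes.

So $X$ is an average of $M$ independent nonnegative variables with mean $\mathbb EX$ and second moment at most $C(\mathbb EX)^2$. The Chernoff bound gives $\mathbb P(X\le(1-\epsilon)x)\le e^{-c\epsilon^2M}$. Also $X\ge\max(\Sigma_{11}/q,\Sigma_{22}/q')$. By (8) and Cauchy–Schwarz,

$$
\mathbb E(x/X)^p\le(1-\epsilon)^{-p}+C^pe^{-c\epsilon^2M}.
$$

Insert this into (7) and rename $\epsilon$. For $N\ge N_0(\epsilon)$ and $p\le c_\epsilon N$,

$$
\|\det G^+\|_{-2p}\ge\det G\,\big(1+(1-\epsilon)x\big).
$$

**Drift.** Put $t=\operatorname{tr}g/2$, $y=lx$ and $\chi=8/(1+t)-2$. These are functions of $g$. Since $W_l=(2l+\operatorname{tr}G)^4/(l^2\det G)$, Hölder's inequality and (9) give

$$
\frac{\|W_{l+1}\|_p}{W_l}\le\frac{\big(1+\frac{4+\epsilon}{2l(1+t)}\big)^4}{(1+1/l)^2\,(1+(1-\epsilon)x)}\le\frac{1+(\chi+3\epsilon)/l}{1+(1-\epsilon)y/l}. \tag{11}
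$$

The last step holds for $l\ge l_0(\epsilon)$. For smaller $l$ the ratio is at most $C$.

We have $\chi\le\min(6,2/t)$ and $y\ge2\varkappa/t$. It follows that

$$
y-\chi\ge c_1(1+y) \tag{12}
$$

in each of the following cases:

- $t\ge7$, where $\chi\le-1$;
- $y\ge7$, since $\chi\le6$;
- $t,y\le7$ and $\varkappa\ge(3+\zeta)/4$, where $y-\chi\ge(\zeta-1)/14$.

In the remaining case the diagonal of $g$ lies in $[1/14,14]$, and $|\rho|$ is bounded away from $1$. So (12) holds outside a compact set.

Take $\epsilon=c_1/8$ and note that $\nu_l\le(1+2y)/l$. Outside the compact set, (11) is at most $1/(1+c\nu_l)$. On it, $W_l\le C$ and $\nu_l\le C/l$. This proves (4). Iterating with $\nu_l\ge1/l$ gives (5). ∎

### A.5 Proof of Lemma 2.4

*Item 1.* The function $\kappa$ is strictly convex on $[0,1]$, with $\kappa(0)\ge0$, $\kappa(1)=1$ and $\kappa'(1)>1$. So it has exactly one fixed point $\rho_\star$ in $[0,1)$, and $\kappa'(\rho_\star)<1$. On $(-1,0)$ the power series gives $\kappa(\rho)>\rho$.

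Along the flow, $(\log W)'\le\chi-y$. By (12), orbits stay in compact sets. The diagonal of $g$ tends to $1$, so each limit set is a compact invariant set of $\rho'=\kappa(\rho)-\rho$ in $(-1,1)$. The only such set is $\{\rho_\star\}$.

The linearization at $g_\star$ has eigenvalues $-1,-1$ and $\kappa'(\rho_\star)-1$. So $g_\star$ is a globally attracting hyperbolic sink, which gives item 1.

*Item 2.* Differentiating (3) shows that the conditional drift of $\dot G^j$ is $D\mathcal K(G^j)\dot G^j$. By Lemma 2.1 and (10), the variables $q^j/l$, $l/q^j$ and $|\dot H^j|^2/(Nl)$ have bounded moments for $j\le\Lambda l$, for both columns.

Hence the martingale increments of $G^j$ and $\dot G^j$ have second moments $O(1+l/N)$. The terms linear in $(V,b)$ contribute $l/N$, and the quadratic terms contribute $1$. By Doob's inequality, both martingales divided by $l$ have maximal mean square $O(1/l+1/N)$.

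Now $\mathcal K$ is smooth and homogeneous of degree zero. Stop the chain when it leaves a compact neighborhood of the orbits, and apply Gronwall's lemma. ∎

## B Proof of Proposition 3.1

**Separation.** Let $m_0=\lceil Q^{C'}\rceil$, with $C'$ large. Initially $W_1\le CQ$ for each pair of inputs. So (5) gives $\|W_{m_0}\|_{cN}\le C$. By Markov's inequality and a union bound, with probability $1-\delta/4$ the normalized states at layer $m_0$ are $cn^{-C/N}$-separated. This fixes the constants in the definition of $\lambda$.

**Independent control.** Let $m=m_0+m_1$, with $m_1=\lceil Q^5\rceil$. Consider the derivative of $z=(z_i)_i$ with respect to $V^l$, for $m_0<l\le m$:

$$
(\dot V^l)_l\ \mapsto\ \Big(\frac{\sigma_v}{\sqrt M}\sum_lJ^{l,m}(x_i)\,\dot V^l\phi\big(\sigma_wU^l\hat h^{l-1}(x_i)\big)\Big)_i .
$$

First replace $J^{l,m}$ by $I$, and $\hat h^{l-1}$ by $\hat h^{m_0}$. The Gram matrix of this simplified map is $S\otimes I_N$. Given layer $m_0$, the matrix $S$ is a sum of $m_1$ independent matrices with mean at least $\sigma_v^2\lambda I$. Its fluctuation in Frobenius norm has root mean square at most $Cn\sqrt{m_1}\le CQ^{7/2}$, while $m_1\lambda\ge Q^4$. So $S\succeq I$ with probability $1-\delta/4$.

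With probability $1-\delta/4$, the weights of these $m_1$ layers have norm at most $Q^C$, and all $q^{m_0}(x_i)\ge cm_0/n$. The latter uses Lemma 2.1, and the exponent $C$ does not depend on $C'$. On this event the two replacements change the map by at most $Q^C/\sqrt{m_0}\le1/2$.

Finally, $\mathcal R\le Q^C$ for the first $m$ layers with probability $1-\delta/4$. We obtain a set $\mathcal G$ with $\gamma(\mathcal G)\ge1-\delta$, on which

$$
Dz\,Dz^\top\succeq I/4,\qquad \mathcal R\le Q^C,\qquad 2\le|z_i|\le Q^C.
$$

**Charts.** Tile $\mathbb R^{D_0}$ by cubes of side $r_0$. In each cube that meets $\mathcal G$, choose a point $\vartheta_0\in\mathcal G$. Put $\Psi_0(\vartheta)=(z(\vartheta),\mathsf p\vartheta)$, where $\mathsf p$ is the projection onto $\ker Dz(\vartheta_0)$ in an orthonormal basis.

Take $r_0$ to be a sufficiently large negative power of $Q$. By Lemma 2.2, $\|D\Psi_0-D\Psi_0(\vartheta_0)\|\le1/4$ on the cube. So $\Psi_0$ is a diffeomorphism there, with $\|(D\Psi_0)^{-1}\|\le4$. Also $|z_i|\ge1$, and the bounds in item 2 hold.

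Take $r$ to be a much larger negative power of $Q$. Let $\mathcal A$ be the set of points of these cubes at distance more than $4r\sqrt{D_0}$ from the boundary. The removed layers have Gaussian measure at most $CD_0^{3/2}r/r_0\le\delta$. Draw $\vartheta'$ from $\gamma$ conditioned on $\mathcal A$, and set $\Psi=\Psi_0-\Psi_0(\vartheta')$ on the interior of its cube. Items 1 and 2 hold.

For fixed $\xi\in[-r,r]^{D_0}$, consider the map $\vartheta'\mapsto\Psi_0^{-1}(\Psi_0(\vartheta')+\xi)$. It moves points by at most $4r\sqrt{D_0}$ and keeps them in their cubes, so it is injective on $\mathcal A$. Its Jacobian and the ratio of Gaussian densities both lie within $e^{\pm Q^Cr}$.

The law of $\Psi^{-1}(\xi)$ is therefore at most $\frac{1+\delta}{1-2\delta}\gamma$. This gives item 3. ∎

## C Proof of Theorem 4.1

Put $W_\star=2W(g_\star)$ and $\bar W=\max(1,W/W_\star)\le W$. For $k=1,2$ define

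$$
S_k(l)=\sup_H\ (Nl)^{k/2}\,\|\nabla^k\Gamma_l(H)\|\,/\,\bar W_l^{kp}.
$$

We choose constants in this order: a threshold $W_0$, an integer $\Lambda$, the power $p$, and finally $N_0$ and $l_0$. We claim that, for $l\ge l_0$ and $j=\Lambda l\le L$,

$$
S_1(l)\le\tfrac12S_1(j),\qquad S_2(l)\le\tfrac12S_2(j)+CS_1(j). \tag{13}
$$

For $l>L/\Lambda$, Lemma 2.1 applies with $\Theta\le\Lambda W_l$. It gives $S_k(l)\le CN$ once $p$ is large. Iterating (13) then proves the theorem.

To prove (13), fix $|\dot H^l|^2=Nl$ and differentiate $\Gamma_l(H^l)=\mathbb E\Gamma_j(H^j)$. The $k$-th derivative is $\mathbb E\nabla^k\Gamma_j[(\dot H^j)^{\otimes k}]$, plus $\mathbb E\nabla\Gamma_j[\ddot H^j]$ when $k=2$. By Lemma 2.1 and (5), this extra term is at most $CS_1(j)\bar W_l^{2p}$ for $p$ large. We bound the main term in two cases.

**Case 1: $W_l>W_0$.** Let $\Pi^i$ be the product of the two quantities of Lemma 2.1 for the two columns. Put $b=C_4/p$ and $Y_i=W_i(\Pi^i)^b$.

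For $p$ large, $(1+\nu_i)^{2b}\le(1+c\nu_i)^{1/2}$. So (4) gives

$$
\Big(1+\frac c{3i}\Big)\|Y_{i+1}\|_{4p}\le\|Y_i\|_{4p}+\frac Ci\,\|(\Pi^i)^b\|_{4p}.
$$

For $p$ large depending on $\Lambda$, Lemma 2.1 gives

$$
\|(\Pi^i)^b\|_{4p}=\|\Pi^i\|_{4C_4}^b\le(C\Lambda W_l)^{Cb}\le2W_l^{1/2}.
$$

Hence $\|Y_j\|_{4p}\le\Lambda^{-c/3}W_l+C'W_l^{1/2}$, where $C'$ does not depend on $\Lambda$ or $p$.

Take $W_0=(4C'W_\star)^2$ and $\Lambda^{c/3}\ge4W_\star$. Then $\|Y_j\|_{4p}\le\bar W_l/2$. Cauchy–Schwarz and the third bound of Lemma 2.1 give

$$
\mathbb E\big[\bar W_j^{kp}|\dot H^j|^k\big]\le\|Y_j\|_{4p}^{kp}\,\|\dot H^j/(\Pi^j)^{C_4}\|_4^k\le\tfrac12\bar W_l^{kp}(Nl)^{k/2}.
$$

So the main term is at most $\frac12S_k(j)\bar W_l^{kp}$.

**Case 2: $W_l\le W_0$.** Fix $O\in\mathbb R^{N\times2}$ with orthonormal columns, and put $\tilde\Gamma(g)=\Gamma_j(\sqrt{Nj}\,Og^{1/2})$. By rotation invariance, $\Gamma_j(H^j)=\tilde\Gamma(g^j)$. Therefore

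$$
\nabla\Gamma_j[\dot H^j]=D\tilde\Gamma[\dot g^j],\qquad \nabla^2\Gamma_j[\dot H^j,\dot H^j]=D^2\tilde\Gamma[\dot g^j,\dot g^j]+D\tilde\Gamma\Big[\frac{2\dot H^{j\top}\dot H^j}{Nj}\Big].
$$

On the compact set $\{W\le W_\star\}$ we have $\|D\tilde\Gamma\|\le C_0S_1(j)$ and $\|D^2\tilde\Gamma\|\le C_0(S_1(j)+S_2(j))$. The constant $C_0\ge1$ depends only on $W_\star$.

Let $\Omega$ be the event that $W_j\le W_\star$ and $|\dot g^j|\le1/(4C_0)$. Its contribution is at most $S_1(j)/4$ for $k=1$, and at most $S_2(j)/4+CS_1(j)$ for $k=2$.

By Lemma 2.1 and (5), the complement contributes at most $C(\Lambda,p)\,\mathbb P(\Omega^c)^{1/2}S_k(j)$. For $\Lambda$ large, Lemma 2.4 shows that $\mathbb P(\Omega^c)\to0$ uniformly as $N_0,l_0\to\infty$. So this contribution is at most $S_k(j)/4$. Since $\bar W_l\ge1$, (13) follows. ∎

## D Consequences of the Loss of Memory

Enlarge $N_0$ so that $m\ge Q\ge l_0$. Let $z,z'$ lie in the cubes that support the $\varphi_i$, and let $\mathsf d$ be the distance from $z$ to the line $\mathbb Rz'$. Then $W_m\le Q^C/\mathsf d^2$.

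Since $\varphi_i\le r^{-N}$, a volume bound gives $\varphi_i\{\mathsf d\le t\}\le2\sqrt N(2t/r)^{N-1}$. So for fixed $p$ and $N\ge2p+2$,

$$
\iint W_m^p\,\varphi_i(z)\varphi_i(z')\,dz\,dz'\le Q^{C_p}. \tag{14}
$$

### D.1 Proof of Proposition 4.2

**Item 1.** Draw $z,z'$ independently from $\varphi_i$ and run them through the same late layers. Let $E_l=\partial h^l/\partial\theta^l$ and $E_l'=\partial h'^l/\partial\theta^l$. Their Frobenius norms have $L^4$ norm at most $C\sqrt N$. Conditioning on the layers up to $l$ gives

$$
\mathbb E|\nabla_{\theta^l}\mu_i(w)|^2=\mathbb E\operatorname{tr}\big(E_l^\top\,\nabla_h\nabla_{h'}\Gamma_l(H^l)\,E_l'\big).
$$

By Theorem 4.1, (5) and (14), this is at most $Q^Cl^{-1}(l/L)^c$. The sum over $l\le L$ is at most $Q^C$.

**A bound for signed measures.** In each cube, number the axes so that the first coordinate of $z_i^0$ is the smallest in absolute value. Call a signed measure $\sigma$ *admissible* if it has total mass zero, and $|\sigma|$ is at most twice an average of length measures on segments of the cubes parallel to their first axes. We claim that

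$$
\mathbb E\Big(\int w\circ F\,d\sigma\Big)^2=\iint\Gamma_m\,d\sigma\,d\sigma\le Q^CL^{-2\tau}. \tag{15}
$$

Let $t\le1/10$. A line through the origin that passes within $t$ of a cube makes an angle of at least $\pi/4$ with its first axis. So $\{\mathsf d\le t\}$ has $|\sigma|\otimes|\sigma|$-measure at most $Ct$.

Off this set, $W_m\le W':=Q^Ct^{-2}$. Up to rotation, two configurations with $W_m\le W'$ are joined by the path $\sqrt{Nm}\,O((1-s)g^{1/2}+sg'^{1/2})$. On this path $W_m\le CW'^6$. By Theorem 4.1, the two values of $\Gamma_m$ differ by at most $Q^Ct^{-C}L^{-c}$.

Since $\sigma$ has mass zero, we may subtract one such value from $\Gamma_m$. The double integral is then at most $Ct+Q^Ct^{-C}L^{-c}$. Taking $t=L^{-2\tau}/10$, with $\tau$ small, proves (15).

**Item 3** is (15) for $\sigma=r(\varphi_i-\varphi_1)$.

**Item 2.** Center the coordinates $(t_1,\dots,t_N)$ at $z_i^0$. Let $w_{(k)}$ be the average of $w\circ F$ over the first $k$ coordinates with respect to $\varphi^{\otimes k}$. Define the $k$-th component of $Y_i[w]$ as

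$$
-\frac1{\varphi(t_k)}\int_{-r}^{t_k}\varphi(s)\,\big(w_{(k-1)}-w_{(k)}\big)(s,t_{k+1},\dots,t_N)\,ds .
$$

The integral vanishes at $t_k=\pm r$, and the divergence telescopes to the required identity.

For $t_k\le0$, the weight $\varphi(s)/\varphi(t_k)$ is at most $1$, on an interval of length at most $r$. For $t_k>0$, integrate from $r$ instead. Since $\varphi\le1/r$, each component at each point equals $\int w\circ F\,d\sigma$ for an admissible $\sigma$. Now apply (15). ∎

### D.2 Proof of Proposition 4.3

We first treat $\mu_1$. Since $N_0$ may be taken large, it suffices to argue along an arbitrary sequence of instances with $N\to\infty$. Given $\omega$, let $v,v'$ be the values of $\hat h^L$ for two independent draws from $\varphi_1$.

Fix $\Lambda$. By (5), (14) and $L\ge Q^C$, eventually $\mathbb EW_l\le C$ at $l=\lceil L/\Lambda\rceil$, with $C$ independent of $\Lambda$. Apply Lemma 2.4 from layer $l$ to layer $L$, and then let $\Lambda\to\infty$. This shows that $v\cdot v'\to\rho_\star$ in probability.

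Let $\bar v=\mathbb E[v\mid\omega]$. Averaging gives $v\cdot\bar v\to\rho_\star$ and $|\bar v|^2\to\rho_\star$. So the Gram matrix of $v-\bar v$ and $v'-\bar v$ tends to $(1-\rho_\star)I$. Their images under $\sqrt NR$ therefore converge jointly to independent $\mathcal N(0,(1-\rho_\star)I_d)$ vectors.

It follows that the conditional law of $\sqrt NR(v-\bar v)$, given $(\omega,R)$, converges weakly in probability to this Gaussian. Indeed, the integral of each bounded continuous function has the right limiting mean and vanishing variance. The shift satisfies $\mathbb E|\sqrt NR\bar v|^2\le d$. So, with probability $1-\delta/2$, the measure $\mu_1$ gives mass at least $2c$ to every ball of radius $\varepsilon/8$ centered in the unit ball.

Take a finite $\varepsilon/4$-net of the unit ball. At each net point take a smooth cutoff that equals $1$ within radius $\varepsilon/8$ and vanishes beyond radius $\varepsilon/4$. By Proposition 4.2(3) and a union bound, every $\mu_i$ gives every cutoff mass at least $c$. The added failure probability is at most $Q^CL^{-2\tau}\le\delta/2$. ∎

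## E Proof of Lemma 5.1

We use two standard results.

- **Superposition** [18, Theorem 2.5]. Let $\pi_t$ be a weakly continuous probability solution of $\partial_t\pi=\nabla\!\cdot\!\nabla\pi-\operatorname{div}(\pi\mathsf b)$, with $\int_0^T\mathbb E_{\pi_t}|\mathsf b_t|\,dt<\infty$. Then some weak solution of $d\theta=\mathsf b_t(\theta)dt+\sqrt2\,dB_t$ has marginals $\pi_t$.
- **Girsanov's bound.** Consider a second diffusion with the same initial law and a bounded nonanticipating drift $\tilde{\mathsf b}$. The relative entropy of the first path law with respect to the second is at most $\frac14\mathbb E\int|\mathsf b-\tilde{\mathsf b}|^2dt$. The expectation is under the first law.

Assume $\mathcal E\le1$, since otherwise there is nothing to prove. Put $P=K^{1/(20a)}$. Then $L$, $T$ and $\|\mathcal R\|_{100a}$ are at most $P^{1/2}$. Consequently

$$
\eta\le P^{1-20a},\qquad \dim\theta\le P^2,\qquad \pi_t(\mathcal R>P)\le P^{-50a}.
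$$

By Lemma 2.2, $|v_t|\le2\max(L,\mathcal R)^a$, so $\|v_t\|_4\le CP^a$ under $\pi_t$. Let $\theta(t)$ be the diffusion with drift $v_t+e_t$ and marginals $\pi_t$. For $t\in[k\eta,(k+1)\eta]$,

$$
\mathbb E|\theta(t)-\theta(k\eta)|^2\le C(\eta^2P^{2a}+\eta\mathcal E+\eta P^2)\le CP^{-19a}.
$$

**Discretization.** Consider the full-batch version of (2), with the drift set to zero whenever $\mathcal R(\theta_k)>P$. It is the time-$k\eta$ skeleton of a diffusion with a bounded drift $\tilde v$.

Except with probability $CP^{-15a}$, we have $\mathcal R(\theta(k\eta))\le P$ and $|\theta(t)-\theta(k\eta)|\le P^{-2a}$. In that case Lemma 2.2 gives $|v_t-\tilde v|\le3P^{-a}$. Using Cauchy–Schwarz on the exceptional event, we get $\mathbb E|v_t-\tilde v|^2\le CP^{-2a}$.

By the Girsanov and Pinsker inequalities, the two path laws are within $\sqrt{\mathcal E}+C/P$ in total variation.

**Minibatches.** Now use minibatches in the truncated chain. In units of the injected noise, each step is shifted by a centered random vector $s$ with $|s|\le2nP^a\sqrt\eta\le1$. Let $s'$ be an independent copy. The $\chi^2$-divergence from the unshifted step is

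$$
\mathbb Ee^{s\cdot s'}-1\le\mathbb E(s\cdot s')^2\le Cn^4P^{4a}\eta^2.
$$

The sum over all $K$ steps is at most $CP^{-2}$. By the chain rule for relative entropy, minibatches add at most $C/P$ in total variation.

**Removing the truncation.** The truncated chain agrees with (2) until it first enters $\{\mathcal R>P\}$. The diffusion visits this set at some time $k\eta$ with probability at most $KP^{-50a}\le1/P$. The comparisons above hold for entire trajectories, so the lemma follows. ∎

## F Results for Specific Activation Functions

**The exponent.** Let $\sigma_b=0$. For odd nonlinear $\phi$, the Gaussian Poincaré inequality is strict, so $A>B$. For GELU, the integrals computed in [1] give

$$
A-B=\frac{\sigma_v^2\sigma_w^4}{2\pi(1+2\sigma_w^2)^{3/2}}>0.
$$

**General activations.** The kernel in Definition 1.3 is $\sum_j\hat\phi_j^2\,(\hat x_i\cdot\hat x_{i'})^j$, where $\hat\phi_j$ are the normalized Hermite coefficients of $\phi(\sigma_w\,\cdot)$. Every term is positive semidefinite. For $j\ge2\log(2n)/\Delta$, the off-diagonal powers are at most $1/(2n)$ in absolute value. Hence

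$$
\lambda_n(\Delta)\ge\min\Big(1,\ \tfrac12\sum_{j\ge2\log(2n)/\Delta}\hat\phi_j^2\Big). \tag{16}
$$

If $\zeta>1$, then $\phi$ is Lipschitz and not affine, so it is not a polynomial. Thus $\lambda_n>0$. Taking $\beta=C\log(2n)$ in Theorem 1.4(a) proves Corollary 1.5(1).

**Softsign.** Here $\phi''$ jumps at $0$ and is Lipschitz on each half-line. The argument applies to any such $\phi$, including ELU.

Let $(c_i)$ be a unit vector, with $|c_1|\ge n^{-1/2}$ after relabeling. Write $v=v_\perp+t\hat x_1$, and put $t_0=c\sqrt\Delta/n$. With probability at least $1/2$, we have $|v_\perp\cdot\hat x_i|>t_0$ for all $i\ne1$. On this event, for $|t|\le t_0$,

$$
\sum_ic_i\phi(\sigma_wv\cdot\hat x_i)=(\text{a quadratic in }t)+c_1\,\mathsf j\,t_+^2+O(\sqrt n\,t_0^3),
$$

where $\mathsf j\neq0$ is a constant. On $[-t_0,t_0]$, the root-mean-square distance of $t_+^2$ from the quadratics is a constant times $t_0^2$. For $c$ small this dominates the error term. Hence

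$$
\lambda_n(\Delta)\ge ct_0^5/n\ge c\,\Delta^{5/2}n^{-6}.
$$

With $N=N_0$ and $\beta=C\log(2n)$, every bound in Theorem 1.4(a) is polynomial in $n/\Delta$. This proves Corollary 1.5(2).

**GELU and erf.** Let $\mathsf n_s$ be the $\mathcal N(0,s)$ density. We have $\phi'=2\mathsf n_{1/2}$ for erf, and $\phi''=\mathsf n_1-\mathsf n_1''$ for GELU. Moreover,

$$
\hat\phi_j^2=\frac{\sigma_w^{2j}\,(\mathbb E\phi^{(j)}(u))^2}{j!},\qquad \mathbb E\,\mathsf n_s^{(2i)}(u)=\frac{(-1)^i(2i-1)!!}{\sqrt{2\pi}\,(s+\sigma_w^2)^{i+1/2}}.
$$

The two terms for GELU have the same sign. In both cases we get $\hat\phi_j^2+\hat\phi_{j+1}^2\ge c^j$ for $j\ge1$.

If $N\ge\log n$, then $cn^{-C/N}$ is bounded below. So (16) gives $\lambda\ge(2n)^{-C}$. Taking $\beta$ to be a large constant proves Corollary 1.5(3). ∎
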